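\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{rmq}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{The rate of convergence of $k$-means with learned Fermat distances}
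\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate of convergence of the Fr\'echet $k$-means when the metric is learned from the data through the empirical Fermat distance. For $n$ points drawn from a smooth positive density on a closed manifold of dimension $\ell\ge5$, with finitely many nondegenerate population $k$-means, the error of the empirical centers is $n^{-1/(2\ell)}$ up to logarithmic factors, both from above and from below. The exponent does not depend on the density, on $k$ or on the Fermat parameter, and it is half the exponent obtained when the metric is known. No deterministic correction of the centers improves it. In terms of Euclidean first passage percolation, the barycenter has fluctuation exponent exactly $1/2$. We also obtain a rate for the clusters. In dimensions three and four we prove the same results conditionally on a bound for passage time fluctuations that is weaker than the conjectured one.
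\end{abstract}

\maketitle

\section{Introduction}

When data lie on an unknown manifold $\M$, the distance used to cluster them has to be computed from the data themselves. The Fermat distance \cite{GJS,HDH} does so by means of shortest paths through the sample, where a jump costs its Euclidean length raised to a power $\alpha>1$. As the sample grows, this distance converges uniformly \cite{FBMG} to a Riemannian distance in which regions of high density are small. This makes it a natural input for $k$-means.

For a known metric, the asymptotic theory of $k$-means is classical. Pollard proved consistency in Euclidean space \cite{Pol81}, and then a central limit theorem with rate $n^{-1/2}$ under a nondegeneracy condition \cite{Pol82}. For Fr\'echet means on manifolds the same rate was obtained in \cite{BP}. Slower rates occur when the population functional is degenerate \cite{EH}.

The study of $k$-means with learned metrics was initiated by Groisman, Jonckheere, Serres and Sued \cite{GJSS}. They showed that $k$-means are continuous in the measured Gromov--Hausdorff topology, and deduced the consistency of Fermat $k$-means and the convergence of barycenters in first passage percolation. Their argument rests on compactness and gives no rate. It leaves open the basic statistical question of how much accuracy is lost by learning the metric.

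We answer this question for the Fermat distance. In dimension $\ell\ge5$, the distance between the empirical and the population centers is
\[
n^{-1/(2\ell)}
\]
up to powers of $\log n$, see Theorem \ref{thm:main} and Corollary \ref{cor:rate}. To our knowledge, neither the upper nor the lower bound was known, for any $k\ge1$.

The exponent has a simple explanation. Let $h=n^{-1/\ell}$ be the spacing of the sample. Moving a center by $\delta$ raises the population functional by about $\delta^2$. A center whose neighbors are well placed lowers the empirical functional by about $h$, since it shortens all the paths that leave it. The two effects balance at $\delta=\sqrt h$. This is a competition between a parabola and a noise, as in \cite{KP}.

The difficulty is that the learned distance is not expected to be accurate to order $h$. It is the passage time of the Euclidean first passage percolation model of Howard and Newman \cite{HN}, whose estimates give an error of order $\sqrt h$ for a uniform density (see \cite{LMM}, and \cite{GLMM} for local estimates with general densities). Small power improvements have recently been proved for related rotationally invariant models \cite{BSS,AB}. An error $\sqrt h$ in the functional only locates the centers to within $h^{1/4}$. We show that these errors largely cancel in the $k$-means functional. Their random part averages out to order $h$, and their deterministic part is nearly the same for nearby centers. This allows us to identify the exponent of the centers without identifying that of the metric.

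Several ingredients come from earlier work. The only input from percolation theory is the concentration estimate of \cite{HN}. Lemma \ref{lem:straight} is a Riemannian version of the straightness argument of Newman \cite{New} and of \cite{HN}. The idea that averaging passage times makes influences small is due to Benjamini, Kalai and Schramm \cite{BKS}, and it is used with blocks of the wandering size in \cite{AB}.

Section \ref{sec:main} contains the statements and their proofs. In Section \ref{sec:app} we deduce a rate for the clusters, compare with the case of a known metric, and state the consequence for first passage percolation.

\section{Main results and proofs}\label{sec:main}

We first state the results. We then study the cost of paths that follow a geodesic, and use it to control the random and the deterministic parts of the empirical functional. The two halves of the main theorem are proved in the last two subsections.

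\subsection{The rate of convergence of the centers}

Let $\M\subset\R^D$ be a smooth, connected, closed manifold of dimension $\ell\ge3$, with induced metric $g$. Let $\mu=f\,\mathrm{vol}_g$ be a probability measure with $f$ smooth and positive, and let $\XX_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from $\mu$ with empirical measure $\mu_n$. We fix $\alpha>1$, $p\ge1$ and $k\ge1$, and write
\[
h=n^{-1/\ell},\qquad L=\log n .
\]
The constants $c,C>0$ depend only on $\M,f,\alpha,p,k$ and may change from line to line.

Consider a Poisson process of unit intensity in $\R^\ell$. Let $\mathsf T_r$ be the minimum of $\sum|q_{i+1}-q_i|^\alpha$ over the sequences of its points that join the points closest to $0$ and to $re_1$. By \cite[Theorem 2.1 and (4.3)]{HN}, restated in \cite[Theorems 1.1 and 1.2]{DW}, there are $\mathsf c,\kappa_1,\kappa_2>0$ such that, for large $r$ and $0\le x\le cr^{\kappa_2}$,
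\begin{equation}\label{eq:HN}
\PP\big(|\mathsf T_r-\E\mathsf T_r|>x\sqrt r\big)\le Ce^{-cx^{\kappa_1}},\qquad
0\le\E\mathsf T_r-\mathsf c r\le C\sqrt r\,(\log r)^{1/\kappa_1}.
\end{equation}

A \emph{path} from $x\in\M$ to $y\in\M$ is a sequence $\pi=(x_0,\dots,x_m)$ with $x_0=x$, $x_m=y$ and all other vertices in the sample. The normalized \emph{empirical Fermat distance} is
\[
d_n(x,y)=\min_\pi\cost(\pi),\qquad \cost(\pi)=\mathsf c^{-1}h^{1-\alpha}\sum_i|x_{i+1}-x_i|^\alpha .
\]
The \emph{population Fermat distance} $d$ is the Riemannian distance of $\bar g=f^{2(1-\alpha)/\ell}g$. Balls, geodesics and the Hausdorff distance $d_H$ in $\M$ refer to $d$. Let $C_k(A)$ be the family of nonempty subsets of $A$ with at most $k$ points. For $S\in C_k(\M)$ put
\[
\Phi(S)=\int d(S,y)^p\,\mu(dy),\qquad \Phi_n(S)=\int d_n(S,y)^p\,\mu_n(dy).
\]
As in \cite{GJSS}, the set $\cS$ of population $k$-means consists of the minimizers of $\Phi$ on $C_k(\M)$, and the set $\cS_n$ of empirical $k$-means consists of the minimizers of $\Phi_n$ on $C_k(\XX_n)$. The normalization of $d_n$ has no effect on $\cS_n$. We measure errors by
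\[
\Delta(S)=\min_{S^*\in\cS}d_H(S,S^*),
\]
and we assume the quadratic growth condition
\begin{equation}\label{eq:G}\tag{G}
\Phi(S)-\min\Phi\ge c\,\Delta(S)^2\qquad\text{for all }S\in C_k(\M).
\end{equation}
Uniqueness of the $k$-means is not assumed.

\begin{thm}\label{thm:main}
Let $\ell\ge5$ and assume \eqref{eq:G}. There is a constant $C$ such that the following holds.
\begin{enumerate}[(i)]
\item Almost surely, for all large $n$,
\[
\max_{S_n\in\cS_n}\Delta(S_n)\le n^{-1/(2\ell)}(\log n)^C .
\]
\item For all large $n$, all $x\in\M$ and all $r\ge n^{-1/\ell}$,
\[
\PP\big(\text{some }S_n\in\cS_n\text{ has a point in }B(x,r)\big)\le(\log n)^C\big(r\,n^{1/(2\ell)}\big)^\ell .
\]
\end{enumerate}
\end{thm}

Part (i) confines the centers to a window of size $n^{-1/(2\ell)}$, and part (ii) says that their law is spread over this window. Applying (ii) at the population centers gives the rate.

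\begin{corol}\label{cor:rate}
If moreover $\cS$ is finite, then with probability tending to one every $S_n\in\cS_n$ satisfies
\[
n^{-1/(2\ell)}(\log n)^{-C}\le\Delta(S_n)\le n^{-1/(2\ell)}(\log n)^{C}.
\]
The lower bound also holds for $d_H(S_n,A_n)$, for any deterministic sequence $A_n\in C_k(\M)$.
\end{corol}

The restriction $\ell\ge5$ comes only from the exponent $1/2$ in \eqref{eq:HN}. For $0<\chi\le1/2$, consider the statement that for some $C$,
\begin{equation}\label{eq:H}\tag{H$_\chi$}
\PP\big(|\mathsf T_r-\mathsf cr|>\lambda^C(1+r)^\chi\big)\le e^{-\lambda}\qquad\text{for all }r\ge0,\ \lambda\ge C\log(2+r).
\end{equation}
It is true for $\chi=1/2$. Indeed, take $x=\lambda^{2/\kappa_1}$ in \eqref{eq:HN}. If this is outside the allowed range, then $r\le\lambda^C$, and a single jump gives $\mathsf T_r\le(r+2\lambda)^\alpha$ except with probability $2e^{-c\lambda^\ell}$.

\begin{thm}\label{thm:low}
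The conclusions of Theorem \ref{thm:main} and Corollary \ref{cor:rate} also hold for $\ell=4$ if \eqref{eq:H} holds with $\chi=3/7$, and for $\ell=3$ if it holds with $\chi=1/3$.
\end{thm}

\begin{rmq}
The fluctuation exponent is conjectured to be $1/3$ in the plane and smaller in higher dimensions, see \cite{ADH}. The hypotheses of Theorem \ref{thm:low} are therefore expected to be true, but we do not prove them. We make no claim for $\ell=2$.
\end{rmq}

\begin{rmq}
Condition \eqref{eq:G} holds if $\cS$ is finite and $\Phi$ has a positive definite Hessian at each minimizer, as in \cite{Pol82}. Every closed connected Riemannian manifold $(\M,\bar g)$ with a smooth positive probability density $\bar f$ arises as a population space: take $f=\bar f^{1/\alpha}$ and $g=f^{2(\alpha-1)/\ell}\bar g$, and embed $(\M,g)$ by Nash's theorem. For example, on the flat torus $\R^\ell/\mathbb Z^\ell$ with $\bar f=\prod_j(1+\frac12\cos2\pi x_j)$, $k=1$ and $p=2$, one finds $\Phi(x)=\frac{\ell}{12}-\frac1{4\pi^2}\sum_j\cos2\pi x_j$, so Corollary \ref{cor:rate} applies.
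\end{rmq}

We prove both theorems together. From now on $\ell\ge3$, $n$ is large, and we assume \eqref{eq:H} with
\[
\chi=\min\Big\{\frac12,\ \frac{\ell-1}{\ell+3}\Big\}.
\]

\subsection{Notation and first estimates}

We write $A\lesssim B$ if $A\le L^CB$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$, uniformly in the parameters involved.

Up to and including Subsection \ref{ssec:bias}, we replace the sample by a Poisson process $\cP$ of intensity $n\mu$, keeping the definition of $d_n$. Conditionally on $\#\cP=n$, which has probability at least $c/\sqrt n$, this process has the law of $\XX_n$. Hence any property that holds w.o.p.\ for $\cP$ holds w.o.p.\ for $\XX_n$.

By Chernoff's bound and a covering argument, with probability at least $1-e^{-cL^3}$,
\begin{equation}\label{eq:reg}
\text{every ball of radius $r\in[hL,\diam\M]$ contains between $cnr^\ell$ and $Cnr^\ell$ points.}
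\end{equation}
In that case any $x,x'\in\M$ are joined by a path with steps at most $ChL$ and
$\sum|x_{i+1}-x_i|^\alpha\le C(|x-x'|+hL)(hL)^{\alpha-1}$. Thus the steps of optimal paths have length at most $hL^2$. Deleting a vertex between two such steps raises the cost by $\lesssim h$, and therefore, for all $x,x',y,z\in\M$,
\begin{equation}\label{eq:triangle}
d_n(x,y)-d_n(x,z)-d_n(z,y)\lesssim h,\qquad |d_n(x,y)-d_n(x',y)|\lesssim h+d(x,x').
\end{equation}

We fix a large constant $C_0$ and set
\[
\eta=hL^{C_0},\qquad \eps(r)=\eta^{1-\chi}\max\{r,\eta\}^\chi,\qquad \vartheta(r)=(\eta/r)^{(1-\chi)/2}.
\]
The errors $\lesssim h$ met so far are smaller than $\eta$. Note that $\eps(r)\le C\sqrt\eta$ for bounded $r$, and that $\vartheta(r)^2=\eps(r)/r$ for $r\ge\eta$.

Adding a center strictly decreases $\Phi$, so each element of $\cS$ has exactly $k$ points. By compactness there is a small $\delta_0>0$ such that every $S$ in
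\[
\cN=\{S\in C_k(\M):\Delta(S)\le\delta_0\}
\]
consists of $k$ points at mutual distances at least $8\delta_0$. We will use the elementary bounds
\begin{equation}\label{eq:taylor}
|t'^{\,p}-t^p-pt^{p-1}(t'-t)|\le C\frac{(t'-t)^2}{t},\qquad \int\frac{\mu(dy)}{d(S,y)}\le C,
\end{equation}
the first one for bounded $t>0$, $t'\ge0$. They give the converse of \eqref{eq:G}:
\begin{equation}\label{eq:upperquad}
\Phi(S)-\min\Phi\le C\Delta(S)^2\qquad\text{for }S\in\cN .
\end{equation}
Indeed, let $S^*=\{s_i\}\in\cS$ be closest to $S$, write $S=\{\exp_{s_i}v_i\}$, and put $S^-=\{\exp_{s_i}(-v_i)\}$. Semiconcavity of the distance gives $d(\exp_sv,y)+d(\exp_s(-v),y)\le2d(s,y)+C|v|^2/d(s,y)$. By \eqref{eq:taylor}, $\Phi(S)+\Phi(S^-)\le2\Phi(S^*)+C\Delta(S)^2$, and we conclude since $\Phi(S^-)\ge\Phi(S^*)$.

\subsection{Paths near a geodesic}

We introduce coordinates along a geodesic in which the sample is homogeneous. The metric $g_1=f^{2/\ell}g$ has volume measure $\mu$. For a $\bar g$-orthonormal frame $\xi$, let $\gamma_\xi$ be the geodesic leaving the base point in the direction of the first vector, parametrized by $g_1$-arclength. Its $\bar g$-speed is $w_\xi(s)=f(\gamma_\xi(s))^{-\alpha/\ell}$. Fix $\Lambda_0$ larger than the $g_1$-length of every minimizing geodesic. We write points of $\R^\ell$ as $z=(s,u)\in\R\times\R^{\ell-1}$ and, for a small $\rho>0$, consider the tubes
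\[
\cT_\Lambda=[-\rho,\Lambda+\rho]\times\{|u|\le\rho\},\qquad0\le\Lambda\le\Lambda_0 .
\]

The following matrix, of trace one, will turn out to be the average of $\theta\otimes\theta$ over the directions $\theta$ of the steps of a nearly optimal path:
\[
\Gamma=\frac1\alpha\,e_1\otimes e_1+\frac{\alpha-1}{\alpha\ell}\,\mathrm{Id}.
\]
We call a smooth function $a$ on $\cT_{\Lambda_0}\times\mathbb S^{\ell-1}$ \emph{balanced} if there are a function $\varphi$ and symmetric matrices $B_j(s)$ such that
\[
a(s,0,\theta)=\varphi(s),\qquad\partial_{u_j}a(s,0,\theta)=\langle B_j(s),\theta\otimes\theta\rangle,\qquad\langle B_j(s),\Gamma\rangle=0 .
\]
Balanced functions form a vector space. We write $\|a\|$ for the $C^2$ norm and $[a]_\Lambda=\int_0^\Lambda\varphi$.

\begin{lemm}\label{lem:tube}
If $\rho$ is small, there are local diffeomorphisms $\Theta_\xi:\cT_{\Lambda_0}\to\M$, jointly smooth in $(\xi,z)$, with the following properties.
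\begin{enumerate}[(a)]
\item $\Theta_\xi(s,0)=\gamma_\xi(s)$, and $\Theta_\xi$ pulls $\mu$ back to Lebesgue measure.
\item Suppose that $\gamma_\xi$ is minimizing on $[0,\Lambda]$ and that $\xi'$ is within distance $c$ of $\xi$. Then $\Theta_{\xi'}$ is $C$-bi-Lipschitz on $\cT_\Lambda$, and $\Theta_{\xi'}(\cT_\Lambda)$ contains the $c$-neighborhood of $\gamma_{\xi'}([0,\Lambda])$.
\item The function $a_\xi(z,\theta)=|D\Theta_\xi(z)\theta|_g^\alpha$ is balanced, with $\varphi=w_\xi$. In particular $[a_\xi]_\Lambda$ is the length of $\gamma_\xi|_{[0,\Lambda]}$.
\item The function $E_\xi(z,\theta)=|D\Theta_\xi(z)\theta|_{\bar g}-w_\xi(s)\theta_1$ equals $\frac12w_\xi(s)|\theta-e_1|^2$ at $u=0$, and $\partial_uE_\xi(s,0,e_1)=0$.
\end{enumerate}
\end{lemm}

\begin{proof}
Transport the last $\ell-1$ vectors of $\xi$ parallelly along $\gamma_\xi$ and normalize them for $g_1$. Call them $N_j(s)$. On the axis $u=0$, the differential of $(s,u)\mapsto\exp_{\gamma_\xi(s)}(\sum u_jN_j(s))$ is an isometry onto $(T\M,g_1)$, so its Jacobian with respect to $\mu$ equals one there. Replace the last coordinate by the integral of this Jacobian in the last variable, starting from $0$. This makes the Jacobian identically one near the axis and does not change the differential on the axis. It defines $\Theta_\xi$ and proves (a), with $\rho$ uniform because the frame bundle is compact.

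By the inverse function theorem there is $b>0$, independent of $\rho$, such that $\Theta_\xi$ is uniformly bi-Lipschitz on pairs of points with $|s-s'|\le b$. If $|s-s'|>b$, minimality shows that the images are at distance at least $cb-C\rho$. So $\Theta_\xi$ is bi-Lipschitz on $\cT_\Lambda$ when $\rho$ is small. This persists under small $C^1$ perturbations, and the last claim of (b) follows from the inverse function theorem.

The matrix $A=\Theta_\xi^*g$ equals $f^{-2/\ell}\mathrm{Id}$ on the axis. By (a), $f\sqrt{\det A}=1$, so that $\bar A=\Theta_\xi^*\bar g=(\det A)^{(\alpha-1)/\ell}A$. The axis is a geodesic for $\bar A$, and $\bar A=w_\xi^2\,\mathrm{Id}$ on it. The first variation of length therefore gives
\[
0=\partial_{u_j}\log\bar A_{11}=\alpha f^{2/\ell}\langle\partial_{u_j}A,\Gamma\rangle\qquad\text{at }u=0 .
\]
Since $a_\xi=\langle A,\theta\otimes\theta\rangle^{\alpha/2}$, both (c) and (d) follow.
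\end{proof}

Let $Q$ be a Poisson process of intensity $n$ in $\R^\ell$. A path $\zeta$ in $\R^\ell$ with interior vertices in $Q$ is \emph{admissible} if its steps have length at most $hL^3$. We denote by $T$ its cost computed with the norm of $\R^\ell$, and call it the \emph{flat cost}. We parametrize the polygon as $z(t)=(s(t),u(t))$, $0\le t\le T$, traversing each step at constant speed in a time equal to its flat cost. We write $\theta(t)\in\mathbb S^{\ell-1}$ for the direction of the current step, and $z(I)$, $s(I)$, $u(I)$ for increments over a time interval $I$. If $\zeta\subset\cT_{\Lambda_0}$, Taylor's formula gives
\begin{equation}\label{eq:lift}
\cost(\Theta_\xi\zeta)=\big(1+O(\eta)\big)\int_0^Ta_\xi(z(t),\theta(t))\,dt .
\end{equation}
In particular this cost lies between $cT$ and $CT$.

\begin{lemm}\label{lem:path}
Fix a constant $T_0$. With probability at least $1-e^{-cL^3}$ the following holds. Every admissible path in $\cT_{\Lambda_0}$ satisfies $|z(I)|\le C(|I|+\eta)$ for all $I$. If it goes from $0$ to $\Lambda e_1$, with $0\le\Lambda\le\Lambda_0$ and $\eta\le T\le T_0$, then, writing
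\[
U=\max_t|u(t)|,\qquad\cE=(T-\Lambda)_++\eps(T),
\]
we have
\begin{enumerate}[(a)]
\item $U^2\le CT\cE$;
\item $\big|\int_0^Ta(z,\theta)\,dt-[a]_\Lambda\big|\le C\|a\|(\cE+U^2)$ for every balanced $a$;
\item $\int_0^Ta_\xi(z,\theta)\,dt-[a_\xi]_\Lambda\ge c\,\cE-C(\eps(T)+U^2)$ for every $\xi$.
\end{enumerate}
\end{lemm}

The point of (b) is that the error is quadratic in $U$, although $a$ varies at first order across the tube.

\begin{proof}
{\em Step 1. Linear deformations.} Let $P=e^B$ with $B$ symmetric, traceless and $|B|\le1$. Then $PQ$ has the law of $Q$. Apply \eqref{eq:H} with $\lambda=L^3$ to $PQ$, rescaled by $h$, and take a union bound over $1/n$-nets of matrices $P$ and of pairs of endpoints in a bounded set. Moving the ends of a piece of admissible path to the points of $PQ$ closest to net points changes its cost by $\lesssim h$. If $C_0$ is large, we get with the stated probability that
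\[
|Pz(I)|\le\int_I|P\theta|^\alpha dt+C\eps(|z(I)|)
\]
for all admissible paths in $\cT_{\Lambda_0}$ and all $P$ and $I$. The case $P=\mathrm{Id}$ gives $|z(I)|\le C(|I|+\eta)$, and hence
\begin{equation}\label{eq:affine}
|Pz(I)|\le\int_I|P\theta|^\alpha dt+C\eps(|I|).
\end{equation}
The rest of the proof is deterministic.

{\em Step 2. Directions of the steps.} Put $\psi(t)=t-s(t)$. By \eqref{eq:affine}, its increments satisfy $\psi(I)\ge-C\eps(|I|)$. For $|I|\ge\eta$ let $\cE(I)=\psi(I)+K\eps(|I|)$, with $K$ a constant so large that $\cE(I)\ge|\psi(I)|+\eps(|I|)$. Then $\cE(I)\le C|I|$ and
\begin{equation}\label{eq:wander}
\big|z(I)-|I|e_1\big|^2=|z(I)|^2-|I|^2+2|I|\psi(I)\le C|I|\,\cE(I).
\end{equation}
Since $\psi(T)=T-\Lambda$, we have $\cE([0,t])\le C\cE$ for $t\ge\eta$. Together with $|u(t)|\le C\eta$ for $t<\eta$, this proves (a).

Now take $P=e^{\lambda B}$ in \eqref{eq:affine}, with $|B|=1$ and $|\lambda|\le1$. We have $|P\theta|^\alpha=1+\alpha\lambda\langle B,\theta\otimes\theta\rangle+O(\lambda^2)$ and, by \eqref{eq:wander},
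\[
|Pz(I)|\ge e_1\cdot Pz(I)\ge s(I)+\lambda|I|B_{11}-C\cE(I)-C\lambda^2|I| .
\]
As $B$ is traceless, $B_{11}=\alpha\langle B,\Gamma\rangle$. Therefore
\[
\alpha\lambda\int_I\langle B,\theta\otimes\theta-\Gamma\rangle\,dt\ge-C\cE(I)-C\lambda^2|I| .
\]
We choose $\lambda=\pm c\sqrt{\cE(I)/|I|}$. Since $\theta\otimes\theta-\Gamma$ is symmetric and traceless, we obtain
\begin{equation}\label{eq:virial}
\Big|\int_I(\theta\otimes\theta-\Gamma)\,dt\Big|\le C\sqrt{|I|\,\cE(I)} .
\end{equation}

{\em Step 3. The first order term.} Let $a$ be balanced with $\|a\|\le1$, and put $G(t)=\sum_ju_j(t)B_j(s(t))$. Then
\begin{equation}\label{eq:expand}
a(z,\theta)=\varphi(s)+\langle G,\theta\otimes\theta-\Gamma\rangle+O(U^2).
\end{equation}
Let $\cD_m$ be the partition of $[0,T]$ into $2^m$ equal intervals, for $0\le m\le m_1$, where $\eta\le2^{-m_1}T<2\eta$. We have
\begin{equation}\label{eq:sumE}
\sum_{I\in\cD_m}\cE(I)=T-\Lambda+K2^{m(1-\chi)}\eps(T)\le C2^{m(1-\chi)}\cE .
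\end{equation}
Let $G_m$ be the step function that agrees with $G$ at the left endpoint $t_I$ of each $I\in\cD_m$, and put $Y_m=\int_0^T\langle G_m,\theta\otimes\theta-\Gamma\rangle\,dt$. By \eqref{eq:virial}, \eqref{eq:sumE} and the Cauchy--Schwarz inequality, $|Y_m|\le C2^{m/2}U\sqrt\cE$.

On the left half $I$ of an interval of $\cD_{m-1}$, the difference $G_m-G_{m-1}$ vanishes. On the right half it equals the increment of $G$ over $I$, which is at most $C(\sqrt{|I|\cE(I)}+U|I|)$ by \eqref{eq:wander}. So \eqref{eq:virial} and \eqref{eq:sumE} give
\[
|Y_m-Y_{m-1}|\le C\sum_{I\in\cD_m}\big(|I|\,\cE(I)+U^2|I|^2\big)\le C2^{-m\chi}\cE+C2^{-m}U^2 .
\]
Finally $|G-G_{m_1}|\le C\eta$. Summing from the level $\min\{m,m_1\}$, we get for every integer $m\ge0$
\begin{equation}\label{eq:first}
\Big|\int_0^T\langle G,\theta\otimes\theta-\Gamma\rangle\,dt\Big|\le C\big(2^{m/2}U\sqrt\cE+2^{-m\chi}\cE+U^2+\eta\big).
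\end{equation}

{\em Step 4. The main term.} On each $I\in\cD_{m_1}$ the function $s$ oscillates by at most $C\eta$. Hence
\[
W:=\int_0^T\varphi(s(t))\,dt-[a]_\Lambda=\sum_{I\in\cD_{m_1}}\varphi(s(t_I))\,\psi(I)+O(\eta),
\]
and the sequence $\varphi(s(t_I))$ has total variation at most $C$. The running maximum $\psi^*$ of $\psi$ is within $C\eps(T)$ of $\psi$. By summation by parts, we may replace $\psi$ by $\psi^*$ in the sum with an error $C\eps(T)$. The increments of $\psi^*$ are nonnegative and add up to $\cE+O(\eps(T))$. Thus $|W|\le C\cE$ and, if $\varphi>0$, also $W\ge(\min\varphi)\cE-C\eps(T)$.

Now (b) follows from \eqref{eq:expand} and \eqref{eq:first} with $m=0$. For (c), take for $m$ a constant so large that the term $C2^{-m\chi}\cE$ is at most $\frac14(\min w_\xi)\cE$, and absorb $U\sqrt\cE$ by Young's inequality.
\end{proof}

As a first consequence, the estimate \eqref{eq:H} extends to $\M$ at all scales.

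\begin{prop}\label{prop:metric}
With probability at least $1-e^{-cL^3}$,
\begin{equation}\label{eq:metric}
|d_n(x,y)-d(x,y)|\le C\eps(d(x,y))\qquad\text{for all }x,y\in\M .
\end{equation}
\end{prop}

\begin{proof}
First let $d(x,y)\le r_0$, a small constant. By \eqref{eq:triangle} and a union bound over an $h$-net, we may fix $x$ and $y$. Let $\gamma_\xi|_{[0,\Lambda]}$ be the minimizing geodesic between them. By Lemma \ref{lem:tube}, we can couple $Q$ and $\cP$ so that $\Theta_\xi$ maps $Q\cap\cT_\Lambda$ onto $\cP\cap\Theta_\xi(\cT_\Lambda)$. By the first claim of Lemma \ref{lem:path}, an admissible path from $0$ cannot reach $\{|z|\ge\rho/2\}$ with flat cost at most $Cr_0$. The same holds for its image in $\M$, by \eqref{eq:lift}.

By \eqref{eq:H}, a path of least flat cost from $0$ to $\Lambda e_1$ has $T\le\Lambda+C\eps(\Lambda)$. Its steps that start in the tube are at most $hL^2$, by the argument following \eqref{eq:reg}. So it is admissible and stays in $\cT_\Lambda$. If $T<\eta$, its image costs at most $C\eta$. Otherwise its image costs at most $d(x,y)+C\eps(\Lambda)$, by \eqref{eq:lift} and Lemma \ref{lem:path}(a),(b). This proves the upper bound.

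The lower bound is trivial if $d(x,y)\le C\eta$. Otherwise an optimal path from $x$ to $y$ costs at most $Cd(x,y)$. It is thus the image of an admissible path in $\cT_\Lambda$ with $\eta\le T\le Cd(x,y)$. By Lemma \ref{lem:path}(a),(c), its cost is at least $d(x,y)+(c-Cr_0)\cE-C\eps(T)$, which suffices if $r_0$ is small.

For $d(x,y)>r_0$, the upper bound follows from \eqref{eq:triangle} by cutting a geodesic into boundedly many pieces. For the lower bound, cut an optimal path each time it has moved a distance $r_0/2$ from the previous cut. Each complete piece costs at least $r_0/4$, so there are boundedly many pieces, and we apply the local bound to each.
\end{proof}

We call a configuration of points \emph{good} if it satisfies \eqref{eq:reg} and \eqref{eq:metric}.

\subsection{Fluctuations of the empirical functional}

Put $Z(S)=\int d_n(S,y)^p\,\mu(dy)$. The aim of this subsection is to show that $Z(S)$ is much more concentrated than \eqref{eq:metric} suggests.

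\begin{prop}\label{prop:conc}
For each $S\in\cN$, w.o.p.\ $|Z(S)-\E Z(S)|\lesssim h$.
\end{prop}

The reason is that a small region only affects the targets $y$ that lie behind it. We need two lemmas to make this precise.

\begin{lemm}\label{lem:hinge}
Let $t_1=d(x,z)>0$ and $t_2=d(z,y)$. Let $\sigma$ be a unit speed minimizing geodesic from $x$ to $z$, prolonged for all times. Then
\[
d\big(y,\sigma(t_1+t_2)\big)^2\le C\,\frac{t_2(t_1+t_2)}{t_1}\,\big(t_1+t_2-d(x,y)\big).
\]
\end{lemm}

\begin{proof}
Rescale so that the sectional curvature is at least $-1$. Let $v=\dot\sigma(t_1)$ and write $y=\exp_z(t_2v')$ with $|v'|=1$. Toponogov's hinge comparison \cite{CE} and the hyperbolic law of cosines give
\[
\cosh d(x,y)\le\cosh(t_1+t_2)-\tfrac12\sinh t_1\sinh t_2\,|v-v'|^2 .
\]
Since distances are bounded, $t_1+t_2-d(x,y)\ge c\,t_1t_2|v-v'|^2/(t_1+t_2)$. It remains to note that $d(\exp_z(t_2v'),\exp_z(t_2v))\le Ct_2|v-v'|$.
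\end{proof}

An \emph{optimal path from $S$ to $y$} is a path from a point of $S$ to $y$ with cost $d_n(S,y)$.

\begin{lemm}\label{lem:straight}
Consider a good configuration and $S\in\cN$. Let $z$ be a vertex of an optimal path from $S$ to $y$, with $r=d(S,z)\ge\eta$. Let $\sigma$ be a unit speed geodesic with $\sigma(0)\in S$ and $\sigma(r)=z$. Then $y$ is within distance $C\vartheta(r)$ of $\sigma([0,2\diam\M])$.
\end{lemm}

\begin{proof}
Let $x=\sigma(0)$, and let $r_*$ be a constant much smaller than $\delta_0$ and than the injectivity radius. By \eqref{eq:metric},
\[
d(x,z)+d(z,y)\le d(S,y)+C\eps(1)\le d(x,y)+C\eps(1).
\]
If $r\ge r_*$, the claim thus follows from Lemma \ref{lem:hinge}.

If $r<r_*$, the path starts at $x$, by \eqref{eq:metric}. Let $z_0=z$. Given $z_j$, with $r_j=d(x,z_j)$, let $z_{j+1}$ be the first later vertex at distance at least $2r_j$ from $x$. We stop at the index $J$ for which $r_J\ge r_*$ or there is no such vertex. The steps are shorter than $\eta$, so $2r_j\le r_{j+1}\le3r_j$. Write $z_j=\exp_x(r_jv_j)$. By optimality and \eqref{eq:metric},
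\[
r_j+d(z_j,z_{j+1})-r_{j+1}\le C\eps(r_j).
\]
Lemma \ref{lem:hinge} places $z_{j+1}$ within $Cr_j\vartheta(r_j)$ of $\exp_x(tv_j)$ for some $t\in[r_j,5r_j]$. As $\exp_x$ is bi-Lipschitz at this scale, $|v_{j+1}-v_j|\le C\vartheta(r_j)$. Summing a geometric series gives $|v_J-v_0|\le C\vartheta(r)$. Finally $d(z_J,y)\le Cr_J$, so the same argument places $y$ within $C\vartheta(r_J)$ of $\exp_x(tv_J)$ for some $t\le2\diam\M$. This point is within $C\vartheta(r)$ of $\sigma(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
Let $S=\{s_1,\dots,s_k\}$. Almost every $z\in\M$ can be written uniquely as $\exp_{s_i}(rv)$ with $r=d(S,z)$ and $|v|=1$. For $m\ge0$ put $r_m=2^m\eta$ and $\vartheta_m=\vartheta(r_m)$. Split the unit sphere at $s_i$ into at most $C\vartheta_m^{1-\ell}$ pieces of diameter at most $\vartheta_m$. A \emph{block of level $m$} is the set of points with a given $i$, with $r\in[r_m,2r_m)$, and with $v$ in a given piece. We regard the balls $B(s_i,\eta)$ as $k$ more blocks of level $0$. The blocks partition $\M$ up to a null set, there are $O(L)$ levels, and a block of level $m$ has diameter at most $4r_m$.

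Resample $\cP$ in a block $A$ of level $m$, and denote the new quantities by $d_n^A$ and $Z^A$. Suppose that both configurations are good. If an optimal path from $S$ to $y$ has interior vertices in $A$, let $z$ and $z'$ be the first and the last of them. By \eqref{eq:metric}, $|d_n^A(z,z')-d_n(z,z')|\le C\eps(r_m)$. The pieces of the path before $z$ and after $z'$ remain available. By \eqref{eq:triangle} and symmetry,
\[
|d_n^A(S,y)-d_n(S,y)|\le C\eps(r_m)\qquad\text{for all }y .
\]
The difference vanishes unless an optimal path uses $A$ in one of the two configurations. By Lemma \ref{lem:straight}, such targets $y$ lie within $C\vartheta_m$ of a fixed curve of bounded length, so they have measure at most $C\vartheta_m^{\ell-1}$. For $m=0$ this last bound is trivial. Hence $|Z-Z^A|\le C\eps(r_m)\vartheta_m^{\ell-1}$.

We always have $Z\le n^C$, and both configurations are good except with probability $2e^{-cL^3}$. So the same bound holds for the norm $\|Z-Z^A\|_q$ in $L^q(\PP)$, with $q=L^{3/2}$. The increments of the martingale obtained by revealing the blocks one at a time are conditional expectations of the variables $Z-Z^A$. The inequalities of Burkholder \cite{Bur} and Minkowski give
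\[
\|Z-\E Z\|_q^2\le Cq^2\sum_A\|Z-Z^A\|_q^2\le Cq^2\sum_m\eps(r_m)^2\vartheta_m^{\ell-1}=Cq^2\eta^2\sum_m2^{m\left(2\chi-\frac{(\ell-1)(1-\chi)}2\right)} .
\]
The exponent is nonpositive exactly when $\chi\le(\ell-1)/(\ell+3)$. Thus $\|Z-\E Z\|_q\lesssim h$. By Markov's inequality, $|Z-\E Z|$ exceeds $e$ times this norm with probability at most $e^{-q}$.
\end{proof}

\subsection{Regularity of the bias}\label{ssec:bias}

Let $R_n(S)=\E Z(S)-\Phi(S)$. Proposition \ref{prop:metric} gives $|R_n|\lesssim\sqrt h$, which is much larger than the precision $h$ that we need. We do not estimate $R_n$ more precisely. Instead we show that it varies slowly.

\begin{prop}\label{prop:bias}
For all $S,S'\in\cN$ we have $|R_n(S')-R_n(S)|\lesssim h+\sqrt h\,d_H(S,S')$.
\end{prop}

\begin{proof}
We may assume that $\delta=d_H(S,S')$ is less than a small constant, and we label the centers so that $d(s_i,s_i')\le\delta$. The idea is to match geodesics from $S$ and from $S'$ that have the same $g_1$-length, because the samples around two such geodesics can be coupled exactly.

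{\em Step 1. Polar coordinates.} Let $\omega=(i,v,\Lambda)$, where $v$ is a unit vector at $s_i$ and $0<\Lambda<\Lambda_0$. Complete $v$ to a frame $\xi$, and let $\xi'$ be its parallel transport to $s_i'$. Put $y=\gamma_\xi(\Lambda)$ and $t=[a_\xi]_\Lambda$, and let $J$ be the absolute Jacobian of $\omega\mapsto y$ with respect to $\mu$. Define $y',t',J'$ from $\xi'$ in the same way. By smoothness,
\begin{equation}\label{eq:smooth}
d(y,y')+|J-J'|+\|a_\xi-a_{\xi'}\|\le C\delta,\qquad|t-t'|\le C\delta t,\qquad J\le C .
\end{equation}
Let $\Omega=\{\omega:t=d(S,y)\}$ and $\Omega'=\{\omega:t'=d(S',y')\}$. For $\omega\in\Omega$, let $\tau\ge0$ be the largest length by which the segment $\gamma=\gamma_\xi([0,\Lambda])$ can be prolonged while realizing the distance from $S$. Call $y^+$ the end of this prolongation. If $\tau>0$, then
\begin{equation}\label{eq:stab}
d(z,\gamma)^2\le\frac C\tau\,\mathsf e(z),\qquad\text{where }\mathsf e(z)=d(S,z)+d(z,y)-t,\quad z\in\M .
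\end{equation}
Indeed, $d(y^+,z)\ge t+\tau-d(S,z)=\tau+d(y,z)-\mathsf e(z)$. By Lemma \ref{lem:hinge} applied to the triple $(y^+,y,z)$, the point $z$ is within $C\sqrt{\mathsf e(z)/\tau}$ of the point reached by going back from $y$ along the geodesic for a length $d(y,z)\le t+\mathsf e(z)$. That point is within $\mathsf e(z)$ of $\gamma$.

The map $\omega\mapsto y$ sends $\Omega$ onto $\M\setminus S$. By \eqref{eq:stab} it is injective outside the null set $\{\tau=0\}$. So it sends $J\,d\omega$ on $\Omega$ to $\mu$, and similarly for $S'$. For a large constant $K$ put
\[
\tau_0=K(\delta+\sqrt\eta),\qquad\Omega_0=\{\omega\in\Omega:\tau\ge\tau_0,\ \Lambda\ge\tau_0\}.
\]
For fixed $(i,v)$, the values of $\Lambda$ in $\Omega$ form an interval $(0,\Lambda_{\max}]$, and $\tau$ is comparable to $\Lambda_{\max}-\Lambda$. Hence
\begin{equation}\label{eq:layer}
\int_{\Omega\cap\{\tau\le r\}}d\omega\le Cr\quad(r>0),\qquad\int_{\Omega\setminus\Omega_0}d\omega\le C\tau_0,\qquad\int_{\Omega_0}\frac{d\omega}\tau\le CL .
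\end{equation}

{\em Step 2. We have $\Omega_0\subset\Omega'$.} This is a form of the Lipschitz continuity of the distance to the cut locus \cite{IT,LN}, and we prove it directly. Let $\omega\in\Omega_0$, and let $\sigma'$ be a shortest curve from $S'$ to $y'$. Its points satisfy $\mathsf e(z)\le C\delta$, so $d(z,\gamma)^2\le C/K$. The centers $s_j$ with $j\ne i$ are at distance at least $4\delta_0$ from $\gamma$. Thus, if $K$ is large, $\sigma'$ starts at $s_i'$ and equals $\Theta_{\xi'}\sigma$ for a curve $\sigma$ of bounded length from $0$ to $\Lambda e_1$ in $\cT_\Lambda$. Let $U$ be the maximum of $|u|$ on $\sigma$. Integrating with respect to Euclidean arclength, and using \eqref{eq:stab},
\[
\int_\sigma E_{\xi'}=\mathrm{length}(\sigma')-t',\qquad\int_\sigma E_\xi=\mathrm{length}(\Theta_\xi\sigma)-t\ge c\tau U^2 .
\]
By Lemma \ref{lem:tube}(d) and Taylor's formula,
\[
E_\xi\ge c|\theta-e_1|^2-C|u|^2,\qquad|E_{\xi'}-E_\xi|\le C\delta\big(|\theta-e_1|^2+|u|^2\big).
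\]
Hence $E_{\xi'}\ge(1-C\delta)E_\xi-C\delta|u|^2$, and $\mathrm{length}(\sigma')-t'\ge(c\tau-C\delta)U^2\ge0$. This means that $\omega\in\Omega'$.

{\em Step 3. Coupling.} Put $\beta=\E d_n(S,y)-t$ on $\Omega$ and $\beta'=\E d_n(S',y')-t'$ on $\Omega'$. Both are $O(\sqrt\eta)$. We claim that
\begin{equation}\label{eq:beta}
\beta'\le\beta+C\eta+C\delta\sqrt\eta/\tau\qquad\text{on }\Omega_0 .
\end{equation}
Fix $\omega\in\Omega_0$. Couple $Q$ with two copies $\cP,\cP'$ of the Poisson process, so that their pullbacks to $\cT_\Lambda$ by $\Theta_\xi$ and $\Theta_{\xi'}$ respectively both equal $Q\cap\cT_\Lambda$. Suppose that $\cP$ is good and that $Q$ satisfies Lemma \ref{lem:path}, with $T_0$ large.

By \eqref{eq:metric}, the vertices of an optimal path from $S$ to $y$ in $\cP$ satisfy $\mathsf e(z)\le C\sqrt\eta$. By \eqref{eq:stab} and the choice of $\tau_0$, this path is $\Theta_\xi\zeta$ for an admissible path $\zeta$ from $0$ to $\Lambda e_1$ in $\cT_\Lambda$, with $U^2\le C\sqrt\eta/\tau$. We have $T\le T_0$ by \eqref{eq:lift}, and $T\ge\eta$ since $\Lambda\ge\sqrt\eta$. The path costs at most $t+C\sqrt\eta$, so Lemma \ref{lem:path}(c) gives $\cE\le C\sqrt\eta/\tau$.

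Now $\Theta_{\xi'}\zeta$ is a path from $s_i'$ to $y'$ in $\cP'$. We apply Lemma \ref{lem:path}(b) to the balanced function $a_{\xi'}-a_\xi$. With \eqref{eq:lift} and \eqref{eq:smooth}, it gives
\[
\cost(\Theta_{\xi'}\zeta)-t'\le d_n(S,y)-t+C\eta+C\delta\sqrt\eta/\tau .
\]
Taking expectations proves \eqref{eq:beta}, since the exceptional event contributes at most $n^Ce^{-cL^3}$.

{\em Step 4. Integration.} By \eqref{eq:taylor} and Proposition \ref{prop:metric},
\[
R_n(S)=p\int_\Omega t^{p-1}\beta J\,d\omega+O(\eta),\qquad R_n(S')=p\int_{\Omega'}t'^{\,p-1}\beta'J'\,d\omega+O(\eta).
\]
By Step 2, \eqref{eq:smooth} and \eqref{eq:layer},
\[
\int_{\Omega'\setminus\Omega_0}J'=1-\int_{\Omega_0}J'\le\int_{\Omega\setminus\Omega_0}J+C\delta\le C\tau_0 .
\]
So both integrals can be restricted to $\Omega_0$ with an error $C\tau_0\sqrt\eta$. On $\Omega_0$ we use \eqref{eq:smooth}, \eqref{eq:beta} and \eqref{eq:layer}, and obtain $R_n(S')-R_n(S)\le C\eta+CL\delta\sqrt\eta$. Exchanging $S$ and $S'$ completes the proof.
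\end{proof}

\subsection{The upper bound}

We return to the i.i.d.\ sample, which is good w.o.p. The deterministic function $R_n$ keeps the meaning given above.

The Wasserstein distance satisfies $\E W_1(\mu_n,\mu)\le Ch$ for $\ell\ge3$ \cite{Dud}. Changing one point changes it by at most $C/n$, so $W_1(\mu_n,\mu)\le Ch$ w.o.p.\ by the bounded differences inequality. Integrating \eqref{eq:triangle} against an optimal coupling gives $|\Phi_n(S)-Z(S)|\lesssim h$ for all $S$. We apply Proposition \ref{prop:conc} on an $h$-net of $\cN$, and pass to all of $\cN$ by \eqref{eq:triangle}. We conclude that w.o.p.
\begin{equation}\label{eq:expansion}
\sup_{S\in C_k(\M)}|\Phi_n(S)-\Phi(S)|\lesssim\sqrt h,\qquad\sup_{S\in\cN}|\Phi_n(S)-\Phi(S)-R_n(S)|\lesssim h .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose that the sample is good and satisfies \eqref{eq:expansion}. Let $S_n\in\cS_n$, and let $S^*\in\cS$ be closest to it. Moving each point of $S^*$ to the nearest sample point and using \eqref{eq:triangle}, we get $\Phi_n(S_n)-\Phi_n(S^*)\lesssim h$. The first bound in \eqref{eq:expansion} and \eqref{eq:G} show that $S_n\in\cN$. The second bound and Proposition \ref{prop:bias} then give
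\[
c\,\Delta(S_n)^2\le\Phi(S_n)-\Phi(S^*)\lesssim h+\sqrt h\,\Delta(S_n).
\]
Hence, w.o.p.,
\begin{equation}\label{eq:upper}
\max_{S_n\in\cS_n}\Delta(S_n)\lesssim\sqrt h,
\end{equation}
and the Borel--Cantelli lemma concludes.
\end{proof}

\subsection{The lower bound}

We call a sample \emph{typical} if it is good and satisfies \eqref{eq:expansion} and \eqref{eq:upper}. This holds w.o.p. We first show that one extra point gives an optimal center a margin of about $h$ over all distant competitors. We then move the sample by a measure preserving flow. The margin lets the center travel a distance of about $\sqrt h$ without losing optimality, while the law of the sample does not change.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $x\in\M$. We use three scales
\[
b=hL^{-C_1},\qquad r=hL^{C_2},\qquad\varrho=\sqrt h\,L^{-C_3},
\]
with large constants chosen in this order. Let $\mathcal A$ be the event that $\XX_n$ is typical and some element of $\cS_n$ meets $B(x,r)$. It suffices to prove that $\PP(\mathcal A)\lesssim h^{\ell/2}$ uniformly in $x$, since a ball of radius $r'\ge h$ is covered by $C(r'/h)^\ell$ balls of radius $r$.

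We compare the sample sizes $n$ and $n+1$. On good samples, the change of normalization and the extra term of the sum affect the functional by $O(1/n)$, which is negligible with respect to $b$.

{\em Step 1. Adding a point.} On $\mathcal A$, choose by a fixed rule $S_0\in\cS_n$ and $s\in S_0\cap B(x,r)$. At least $cn$ sample points are at distance between $\delta_0$ and $2\delta_0$ from $s$. The optimal paths from $S_0$ to these points start at $s$ and cost at least $\delta_0/2$.

By \eqref{eq:reg}, each of these paths leaves $B(s,hL)$ after $\lesssim1$ steps. So it has a step of length at least $hL^{-C}$ with both ends in $B(s,ChL^2)$. There are $\lesssim1$ pairs of sample points in that ball. Hence one such step $(q,q')$ is used by at least $nL^{-C}$ of the paths. Let $W$ be a ball of radius $c|q-q'|$ around the geodesic midpoint of $q$ and $q'$. Then $W\subset B(x,2r)$ and $\mu(W)\ge n^{-1}L^{-C}$. Since $\alpha>1$,
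\[
|q-z|^\alpha+|z-q'|^\alpha\le(1-c)|q-q'|^\alpha\qquad\text{for }z\in W .
\]
Inserting $z$ thus lowers the cost of each path through $(q,q')$ by at least $hL^{-C}$, and all the old paths remain available. If $C_1$ is large, independently of $C_2$, we get
\begin{equation}\label{eq:gain}
\Phi_{n+1}(S_0)\le\Phi_n(S_0)-2b\qquad\text{whenever }X_{n+1}\in W .
\end{equation}

{\em Step 2. Distant competitors gain less.} Suppose also that $\XX_{n+1}$ is typical. Let $S\in\cN\cap C_k(\XX_{n+1})$ be disjoint from $B(x,3r)$. Then $S\subset\XX_n$ and $d(S,X_{n+1})\ge r$. By Lemma \ref{lem:straight} and \eqref{eq:reg}, the fraction of sample points whose optimal path from $S$ uses $X_{n+1}$ is at most $C\vartheta(r)^{\ell-1}$. Deleting that vertex from a path raises its cost by $\lesssim h$. If $C_2$ is large, it follows that $\Phi_n(S)\le\Phi_{n+1}(S)+b$. Together with $\Phi_n(S)\ge\Phi_n(S_0)$ and \eqref{eq:gain}, this gives
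\begin{equation}\label{eq:margin}
\Phi_{n+1}(S)\ge\min_{C_k(\XX_{n+1})}\Phi_{n+1}+b\qquad\text{for all }S\in\cN\cap C_k(\XX_{n+1})\text{ disjoint from }B(x,3r).
\end{equation}

Let $\mathcal H$ be the event that $\XX_{n+1}$ is typical and satisfies \eqref{eq:margin}. For $i\le n+1$, let $\mathcal H_i$ be the event that $\XX_{n+1}$ is typical, that the sample without $X_i$ belongs to $\mathcal A$, and that $X_i$ falls in the corresponding ball $W$. We have shown that $\mathcal H_i\subset\mathcal H$. Moreover $\PP(\mathcal H_i)\ge n^{-1}L^{-C}\PP(\mathcal A)-n^{-3}$. The event $\mathcal H_i$ forces $X_i\in B(x,2r)$, so by \eqref{eq:reg} only $\lesssim1$ of these events can occur together. Summing over $i$,
\begin{equation}\label{eq:AH}
\PP(\mathcal A)\lesssim\PP(\mathcal H)+n^{-1}.
\end{equation}

{\em Step 3. Moving the sample.} Let $\Theta=\Theta_\xi$ for a frame $\xi$ at $x$. On $\{|z|\le\rho\}$ it is a chart in which $\mu$ is Lebesgue measure. Choose divergence free fields $V_1,\dots,V_\ell$, compactly supported in this ball, with $V_j=e_j$ near $0$. For a unit vector $v\in\R^\ell$, let $\Psi_t$ be the flow on $\M$ of the image $V$ of $\sum v_jV_j$. It preserves $\mu$, so $\Psi_t\XX_{n+1}$ has the law of $\XX_{n+1}$.

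For a set $I$ of at most $k$ indices, let $X_I=\{X_i:i\in I\}$. Let $F_I(t)$ be the empirical functional of the sample $\Psi_t\XX_{n+1}$, evaluated at $\Psi_tX_I$. If $\XX_{n+1}$ is good, then
\begin{equation}\label{eq:concave}
t\mapsto F_I(t)-Ct^2\quad\text{is concave on }[-1,1].
\end{equation}
To see this, note that the first two derivatives of $\Psi_tq-\Psi_tq'$ are bounded by $C|\Psi_tq-\Psi_tq'|$, because $V$ is smooth. So the cost $H(t)$ of a step satisfies $|H'|+|H''|\le CH$. This property is preserved by sums with the same constant, and by $p$-th powers with a larger one. Thus $F_I$ is the minimum of finitely many functions with this property, one for each choice of paths. Those that attain the minimum somewhere in $[-1,1]$ are bounded there by $CF_I(0)\le C$, by Gronwall's lemma. This proves \eqref{eq:concave}.

Fix $t\in[0,\varrho]$. W.o.p.\ the samples at the four times $0$, $t$, $\pm\sqrt h$ are typical. Let $I_0$ index an empirical $k$-means at time $0$, and let $I_1$ index any empirical $k$-means at time $t$. Let $I$ be either of them. By \eqref{eq:upper}, $\Delta(\Psi_{t'}X_I)\lesssim\sqrt h$ for all $|t'|\le\sqrt h$. By \eqref{eq:expansion}, \eqref{eq:upperquad} and Proposition \ref{prop:bias},
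\[
|F_I(\pm\sqrt h)-F_I(0)|\lesssim h .
\]
The slope of a concave function over $[0,t]$ lies between its slopes over $[0,\sqrt h]$ and over $[-\sqrt h,0]$. So \eqref{eq:concave} gives $|F_I(t)-F_I(0)|\lesssim t\sqrt h$, which is at most $b/3$ if $C_3$ is large. Consequently
\[
F_{I_1}(0)\le F_{I_1}(t)+b/3\le F_{I_0}(t)+b/3\le F_{I_0}(0)+2b/3 .
\]
On $\mathcal H$, this forces $X_{I_1}$ to meet $B(x,3r)$. Hence every empirical $k$-means at time $t$ meets
\[
B_{tv}:=\Psi_tB(x,3r)=\Theta\big(tv+\Theta^{-1}B(x,3r)\big).
\]
Since the law of the sample is invariant,
\[
\PP(\text{every element of }\cS_{n+1}\text{ meets }B_{tv})\ge\PP(\mathcal H)-n^{-1}.
\]

There are at least $c(\varrho/r)^\ell$ vectors $tv$ of norm at most $\varrho$ for which the sets $B_{tv}$ are pairwise disjoint. A set of $k$ points meets at most $k$ of them. Summing, we obtain $\PP(\mathcal H)\le Ck(r/\varrho)^\ell+n^{-1}\lesssim h^{\ell/2}$. By \eqref{eq:AH}, the same bound holds for $\PP(\mathcal A)$.
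\end{proof}

This completes the proofs of Theorems \ref{thm:main} and \ref{thm:low}.

\section{Applications}\label{sec:app}

Throughout this section we assume \eqref{eq:G}, and either $\ell\ge5$ or the hypothesis of Theorem \ref{thm:low}.

\subsection{Convergence of the clusters}

A qualitative stability result for Voronoi cells is proved in \cite{GJSS}. Theorem \ref{thm:main} gives a rate for the misclassified mass, when both the centers and the cells are computed with the learned distance.

\begin{corol}
Almost surely, for all large $n$ and every $S_n=\{\hat s_1,\dots,\hat s_k\}\in\cS_n$, there is $S=\{s_1,\dots,s_k\}\in\cS$ such that the cells
\[
\hat V_i=\{y:d_n(\hat s_i,y)=d_n(S_n,y)\},\qquad V_i=\{y:d(s_i,y)=d(S,y)\}
\]
satisfy $\sum_i\mu(\hat V_i\,\triangle\,V_i)\le n^{-1/(2\ell)}(\log n)^C$.
\end{corol}

\begin{proof}
Take $S$ closest to $S_n$, with matching labels. By \eqref{eq:metric} and \eqref{eq:upper}, $|d_n(\hat s_j,y)-d(s_j,y)|\lesssim\sqrt h$ for all $j$ and $y$. Use the coordinates $\omega=(i,v,\Lambda)\in\Omega$ from the proof of Proposition \ref{prop:bias}. For $j\ne i$, inequality \eqref{eq:stab} with $z=s_j$ gives $d(s_j,y)-d(s_i,y)\ge c\tau$. So $y$ can belong to a symmetric difference only if $\tau\lesssim\sqrt h$, and we conclude by \eqref{eq:layer}.
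\end{proof}

\subsection{The cost of learning the metric}

Requiring the centers to be sample points already limits the accuracy to $n^{-1/\ell}$ when $\cS$ is finite. With a known metric, this accuracy is attained.

\begin{prop}
Almost surely, for all large $n$, every minimizer $S$ of $\Phi_n^0(S)=\int d(S,y)^p\mu_n(dy)$ on $C_k(\XX_n)$ satisfies $\Delta(S)\le n^{-1/\ell}(\log n)^C$.
\end{prop}

\begin{proof}
By Hoeffding's inequality on a $1/n$-net, w.o.p.
\[
|(\Phi_n^0-\Phi)(S)-(\Phi_n^0-\Phi)(S')|\lesssim n^{-1/2}d_H(S,S')+n^{-1}\qquad\text{for all }S,S'\in C_k(\M).
\]
Let $S$ be a minimizer, let $S^*\in\cS$ be closest to it, and let $S'$ consist of the sample points nearest to the points of $S^*$. By \eqref{eq:reg} and \eqref{eq:upperquad}, $\Phi(S')-\min\Phi\lesssim h^2$. So \eqref{eq:G} gives $\Delta(S)^2\lesssim h^2+n^{-1/2}(\Delta(S)+h)$, and $\Delta(S)\lesssim h$.
\end{proof}

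Comparing with Corollary \ref{cor:rate}, replacing $d$ by $d_n$ divides the exponent of convergence exactly by two.

\subsection{First passage percolation}

Dilate $\M$ by a factor $t$, and consider on $t\M$ a Poisson process of intensity $f(\cdot/t)$. Let $\mathsf T(x,y)$ be the least value of $\sum|x_{i+1}-x_i|^\alpha$ along paths in this process. This is nonhomogeneous Euclidean first passage percolation \cite{GJS} in a system of linear size $t$. Let $b_t$ be a point of the process that minimizes $\sum_y\mathsf T(\cdot,y)^p$, the sum being over all its points.

\begin{corol}
Suppose that $k=1$ and that the population barycenter $b$ is unique. Then, with probability tending to one as $t\to\infty$,
\[
t^{1/2}(\log t)^{-C}\le|b_t-tb|\le t^{1/2}(\log t)^C .
\]
\end{corol}

\begin{proof}
With probability tending to one, the number $n$ of points lies between $t^\ell/2$ and $2t^\ell$. Given $n$, the point $b_t/t$ is an empirical $1$-mean. Apply Corollary \ref{cor:rate}, and recall that $d$ is comparable to the Euclidean distance on $\M$.
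\end{proof}

The corresponding question for the lattice barycenters of \cite[Section 3.5]{GJSS} is not settled here. Our proof uses the invariance of the Poisson process under volume preserving maps, which has no analogue on the lattice.

\begin{thebibliography}{99}

\bibitem{AB} S.~Armstrong and A.~Bou-Rabee. Fluctuation bounds for rotationally invariant first-passage percolation. arXiv:2610.42124, 2026.

\bibitem{ADH} A.~Auffinger, M.~Damron, and J.~Hanson. \emph{50 Years of First-Passage Percolation}. University Lecture Series 68, Amer. Math. Soc., 2017.

\bibitem{BSS} R.~Basu, V.~Sidoravicius, and A.~Sly. Rotationally invariant first passage percolation: breaking the $n/\log n$ variance barrier. arXiv:2604.01214, 2026.

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm. First passage percolation has sublinear distance variance. \emph{Ann. Probab.}, 31:1970--1978, 2003.

\bibitem{BP} R.~Bhattacharya and V.~Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.}, 33:1225--1259, 2005.

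\bibitem{Bur} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem{CE} J.~Cheeger and D.~G. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{DW} M.~Damron and X.~Wang. Entropy reduction in Euclidean first-passage percolation. arXiv:1605.06665, 2016.

\bibitem{Dud} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{EH} B.~Eltzner and S.~F. Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Ann. Statist.}, 47:3360--3381, 2019.

\bibitem{FBMG} X.~Fern\'andez, E.~Borghini, G.~Mindlin, and P.~Groisman. Intrinsic persistent homology via density-based metric learning. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{GLMM} N.~Garc\'ia Trillos, A.~Little, D.~McKenzie, and J.~M. Murphy. Fermat distances: metric approximation, spectral convergence, and clustering algorithms. arXiv:2307.05750, 2023.

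\bibitem{GJS} P.~Groisman, M.~Jonckheere, and F.~Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli}, 28:255--276, 2022.

\bibitem{GJSS} P.~Groisman, M.~Jonckheere, J.~Serres, and M.~Sued. $k$-means with learned metrics. arXiv:2603.14601, 2026.

\bibitem{HN} C.~D. Howard and C.~M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. \emph{Ann. Probab.}, 29:577--623, 2001.

\bibitem{HDH} S.~J. Hwang, S.~B. Damelin, and A.~O. Hero. Shortest path through random points. \emph{Ann. Appl. Probab.}, 26:2791--2823, 2016.

\bibitem{IT} J.~Itoh and M.~Tanaka. The Lipschitz continuity of the distance function to the cut locus. \emph{Trans. Amer. Math. Soc.}, 353:21--40, 2001.

\bibitem{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219, 1990.

\bibitem{LN} Y.~Y. Li and L.~Nirenberg. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations. \emph{Comm. Pure Appl. Math.}, 58:85--146, 2005.

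\bibitem{LMM} A.~Little, D.~McKenzie, and J.~M. Murphy. Balancing geometry and density: path distances on high-dimensional data. arXiv:2012.09385, 2020.

\bibitem{New} C.~M. Newman. A surface view of first-passage percolation. In \emph{Proceedings of the International Congress of Mathematicians (Z\"urich, 1994)}, pages 1017--1023. Birkh\"auser, 1995.

\bibitem{Pol81} D.~Pollard. Strong consistency of $k$-means clustering. \emph{Ann. Statist.}, 9:135--140, 1981.

\bibitem{Pol82} D.~Pollard. A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10:919--926, 1982.

\end{thebibliography}

\end{document}
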